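# Maximum Likelihood Mixtures on the Feature Manifolds: NP-Hardness in Dimension One

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that maximum likelihood estimation for a mixture of $k$ unit-variance normal distributions on the real line is NP-hard.

Clustering by divergence assigns each point to one cluster. It is solved by enumerating Voronoi partitions when $k$ and the dimension $d$ are constants, and by dynamic programming for every $k$ when $d=1$. We determine which of these two facts survives when a point may belong to all clusters, as in a statistical mixture. The second fails, for normal, Poisson and binomial mixtures alike. The first survives: the likelihood can be maximized to any accuracy in time $S^{O(dk)}$, where $S$ counts the bits of the data and of the accuracy. For data given as a frequency table, the exponent must be linear in $k$ already for $d=1$, unless the Exponential Time Hypothesis fails.

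## 1 Introduction

An exponential family is a dually flat manifold carrying a divergence [1]. Inaba and Imai [10] call it a *feature manifold*. Extending the Euclidean result of [11], they showed that $k$ generators induce $O(n^{(d+1)k})$ Voronoi partitions of $n$ points on it. This gives an exact algorithm for divergence-sum clustering, that is, for the classification likelihood [6]. They close by asking about clusterings with fractional memberships.

The statistical form of that question is maximum likelihood estimation of a mixture. It differs from the fractional criterion written in [10] by an entropy term, and it is the problem that the EM algorithm solves locally [4, 8]. We study the complexity of solving it globally.

Known hardness results for mixtures come from partitions. If the data are scaled up, the normal mixture likelihood turns into the $k$-means cost. Tosh and Dasgupta [19] used this relation to prove NP-hardness for two spherical normals in high dimension; see also [3]. Scaling likewise transfers the NP-hardness of planar $k$-means [15], and its W[1]-hardness in $k$ for $d\ge3$ [21]. This route gives nothing for $d=1$. There optimal clusters are intervals, and dynamic programming finds them for every $k$ and every divergence, with or without mixing proportions [7, 16]. The univariate mixture likelihood is known to have transcendental maximizers [2], but to our knowledge its computational complexity was open.

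We show that the univariate problem is NP-hard, whether the variances are fixed at 1 or only bounded below by 1 (Theorem 1). With frequency tables it needs time $S^{\Omega(k)}$ under the Exponential Time Hypothesis (Theorem 2). Both statements carry over to every feature manifold, under a mild computability condition (Theorem 3). Conversely, Voronoi partitions with a margin give an $S^{O(dk)}$ algorithm (Theorem 4). The hardness concerns exact or high-precision optimization, and Section 7 explains its limits.

Section 2 collects properties of the mixture likelihood. Section 3 shows that it is hard to match the moments of a measure by a few atoms taken from a prescribed set. Section 4 builds a sample whose likelihood confines the means to such a set and then measures the mismatch of moments. Sections 5 and 6 give the lower and upper bounds.

## 2 Properties of the mixture likelihood

### 2.1 Mixtures on the feature manifold

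Consider an exponential family $\exp[C(x)+\langle\theta,F(x)\rangle-\psi(\theta)]$ with expectation coordinate $\eta=\nabla\psi(\theta)$. Let $\varphi$ be the Legendre dual of $\psi$; it is smooth and has a positive definite Hessian. The divergence is
$$D(r\|p)=\psi(r)+\varphi(p)-\langle\theta(r),\eta(p)\rangle .$$
If $\eta(p)$ is the mean of $F$ over $Q$ observations, their log likelihood under $r$ is $-QD(r\|p)$ plus a term independent of $r$.

**Problem 1 (Mixture clustering)** *Given points $p^{(l)}$ with multiplicities $n_l$ $(l=1,\dots,n)$ and integers $k,Q$, find points $r^{(1)},\dots,r^{(k)}$ and a probability vector $\lambda$ maximizing*
$$L=\sum_l n_l\log\sum_j\lambda_j\exp\bigl(-QD(r^{(j)}\|p^{(l)})\bigr).$$

Numbers are written in binary. The input is a *plain sample* if all $n_l=1$, and a *frequency table* in general. The following is well known [4, 8].

**Lemma 1** *Minimizing over memberships $\zeta(j,l)\ge0$ with $\sum_j\zeta(j,l)=1$, we have*
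$$-L=\min_\zeta\sum_{l,j}n_l\,\zeta(j,l)\Bigl(QD(r^{(j)}\|p^{(l)})+\log\frac{\zeta(j,l)}{\lambda_j}\Bigr).$$
*The $r^{(j)}$ may be restricted to the convex hull of the data in the $\eta$-coordinate.*

**Proof:** The formula is Gibbs' inequality for each $l$. For fixed $\zeta$, a weighted sum of divergences is minimized at the weighted $\eta$-centroid [10, Lemma 1]. □

Restricting $\zeta$ to $\{0,1\}$ gives the classification likelihood.

### 2.2 Normal mixtures on the line

Let $\gamma$ be the standard normal density. For a probability measure $\mu$ put $f_\mu(x)=\int\gamma(x-\theta)\,d\mu(\theta)$. For unit-variance normals and $Q=1$, Problem 1 asks, up to a constant, to maximize
$$L(f_\mu)=\sum_l n_l\log f_\mu(x_l)$$
over $\mu$ with at most $k$ atoms. A component of variance $1+\tau^2$ is obtained by replacing an atom with a normal measure of variance $\tau^2$.

We first work with a density in place of a sample. Fix a compact interval $I$, a positive continuous function $u$ on $I$, and a probability measure $\sigma$. For data of density $uf_\sigma$ on $I$, define
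$$\Lambda(\mu)=\int_I uf_\sigma\log\frac{f_\sigma}{f_\mu}\,dx,\qquad g(\theta)=1-\int_Iu(x)\gamma(x-\theta)\,dx .$$
Thus $\Lambda(\mu)$ is the log likelihood lost by using $\mu$ instead of $\sigma$. Up to sign, $g$ is Lindsay's gradient function [14].

**Lemma 2** *With $\chi(y)=y-1-\log y$,*
$$\Lambda(\mu)=\int_Iuf_\sigma\,\chi(f_\mu/f_\sigma)\,dx+\int g\,d\mu-\int g\,d\sigma ,$$
*and $(\sqrt y-1)^2\le\chi(y)\le(y-1)^2/y$.*

**Proof:** By Fubini's theorem, $\int_Iu(f_\sigma-f_\mu)\,dx=\int g\,d\mu-\int g\,d\sigma$. The inequalities are $\log z\le z-1$ for $z=\sqrt y$ and $z=1/y$. □

The term $\int g\,d\mu$ is linear in the mass of a component, while the $\chi$-term is quadratic. Hence a very light component must sit near a zero of $g$, and the $\chi$-term only decides which zero it takes. The reduction rests on this observation.

## 3 Matching moments with few atoms

**Problem 2 (List sum)** *Given finite nonempty sets $B_1,\dots,B_m$ of integers, $m\ge2$, decide whether there are $b_i\in B_i$ with $\sum_ib_i=0$.*

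The case $B_i=\{a_i,-a_i\}$ is the NP-complete Partition problem. We may assume $\sum_i\min B_i\le0\le\sum_i\max B_i$. Mixing the minimum and maximum of every list in one common ratio then gives probability vectors $p_i$ on $B_i$ whose means add up to $0$.

Let $M=\sum_i|B_i|$. Let $\ell$ be an integer with $M\le\ell$ and $|b|\le2^\ell$ for all elements $b$. Throughout, $\ell$ exceeds a sufficiently large absolute constant. Put
$$N=\ell^5,\qquad\Gamma=N^{\ell^2},\qquad\delta=\Gamma^{-\ell}.$$
We write $O^*(x)$ for a quantity of absolute value at most $\Gamma^Cx$, with $C$ an absolute constant. For example, $2^\ell$, $(m+2)^m$ and $N^{O(1)}$ are $O^*(1)$, while $O^*(\delta^{1/2})$ tends to $0$.

**Definition 1 (Sites)** *Let $c_i=\prod_{j\ne i}(i-j)$, over $1\le j\le m$. The sites of list $i$ are $t(i,b)=i+\delta b/c_i$ for $b\in B_i$. The measure $\rho$ gives mass $p_i(b)$ to $t(i,b)$.*

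The measure $\rho$ has total mass $m$. The $M$ sites lie in $(0,m+1)$ and are at least $\delta/m!$ apart.

**Lemma 3**

*(a) For a yes-instance there is a positive measure $\omega$ on $m$ sites such that $\int t^j\,d(\omega-\rho)$ is $0$ for $0\le j<m$ and is $O^*(\delta^2)$ for $j=m$.*

*(b) For a no-instance, every nonnegative measure $\omega$ on at most $m$ sites has $|\int t^j\,d(\omega-\rho)|\ge\delta/\Gamma$ for some $0\le j\le m$.*

**Proof:** For a choice of $b_i\in B_i$ let $P(t)=\prod_i(t-t(i,b_i))$. Then
$$P(t(i,b))=\frac{\delta(b-b_i)}{c_i}\bigl(c_i+O^*(\delta)\bigr).$$
Since the means of the $p_i$ add up to $0$,
$$\int P\,d\rho=-\delta\sum_ib_i+O^*(\delta^2).\tag{1}$$

(a) Take a solution $(b_i)$, and let $P_i$ be the Lagrange polynomials of the nodes $t(i,b_i)$. Give the $i$th node the mass $\int P_i\,d\rho=1+O^*(\delta)>0$. This matches the moments of order less than $m$. Since $P$ is monic and vanishes at the nodes, the mismatch of order $m$ is given by (1).

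(b) Suppose that $\omega$ has an atom in every list. Then it has exactly one in each, and (1) gives $|\int P\,d(\omega-\rho)|\ge\delta/2$.

Otherwise $\omega$ misses some list $i$. We may assume that its mass is at most $m+1$, or else $j=0$ works. Let $P$ now be the $i$th Lagrange polynomial of the nodes $1,\dots,m$. Then $\int P\,d\rho=1+O^*(\delta)$ and $\int P\,d\omega=O^*(\delta)$.

In both cases the absolute values of the coefficients of $P$ add up to at most $(m+2)^m\le\Gamma/2$, and the claim follows. □

## 4 Samples with prescribed candidate means

We shrink the sites into a tiny interval near $0$ and surround them with a row of *anchors*. Put
$$\Delta=\delta^2,\qquad s=\lceil10\sqrt{\log N}\rceil,\qquad R=Ns,\qquad I=[-R,R],$$
$$Z=\{\Delta t: t\text{ is a site}\},\qquad A=\{(j+\tfrac12)s: j\in\mathbf Z,\ -N\le j<N\}.$$
Components at the anchors $A$ will keep the data density above $N^{-O(1)}$ on $I$. This allows a plain sample of polynomial size. Let
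$$\kappa(\theta)=\min\{1,\operatorname{dist}(\theta,A\cup Z)\}.$$

### 4.1 Prescribing the gradient function

We perturb the constant function by a trigonometric polynomial, and then repair the effect of the endpoints of $I$. A sinusoidal perturbation was used in [18] to produce normal mixtures with many modes.

**Lemma 4** *There is an entire function $u$, with $\frac12\le u\le\frac32$ on $\mathbf R$ and $|u(x)|=O(1)$ for $|\operatorname{Im}x|\le1$, such that*
$$|g|\le e^{-N}\ \text{ on }A\cup Z,\qquad g+e^{-N}\ge\delta^{8M}\kappa^2\ \text{ on }\mathbf R .$$

**Proof:** Let
$$G(\theta)=\frac18\cos^2\frac{\pi\theta}s\,\prod_{z\in Z}\sin^2\frac{\pi(\theta-z)}{2R}.$$
Its frequencies are at most $2\pi/s+M\pi/R\le1$. By Bernstein's inequality all its derivatives are bounded by $1/8$. Hence
$$v=\sum_{j\ge0}\frac{(-1/2)^j}{j!}\,G^{(2j)}$$
and all its derivatives are bounded by $\sqrt e/8<1/4$. This series multiplies the frequency $\xi$ by $e^{\xi^2/2}$, so $v*\gamma=G$. We take
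$$u(x)=1-v(x)+\sum_{a\in A}\sum_{i=0,1}\alpha_{a,i}\,\gamma^{(i)}(x-a).$$
Then $g=G+E-K$, where $K=\sum\alpha_{a,i}K_{a,i}$ and
$$E(\theta)=\int_{|x|>R}(1-v(x))\gamma(x-\theta)\,dx\ge0,\qquad K_{a,i}(\theta)=\int_I\gamma^{(i)}(x-a)\gamma(x-\theta)\,dx .$$

*Choice of $\alpha$.* Write $y(\theta)=R-|\theta|$. For $j\le2$ we have $\gamma^{(j)}(x)=O(e^{-x^2/4})$. Therefore $K_{a,i}^{(j)}(\theta)=O(e^{-(\theta-a)^2/8})$, and
$$E^{(j)}(\theta)=O(e^{-y^2/4})=O(e^{-y}/N)\quad\text{when }y=y(\theta)\ge s/4.\tag{2}$$

Impose the linear equations $K(a)=E(a)$ and $K'(a)=E'(a)$ for $a\in A$. Use the norm $\max_{a,i} e^{y(a)}|\alpha_{a,i}|$, with the same weights for the right-hand side, whose norm is $O(1/N)$ by (2). The diagonal $2\times2$ blocks are $\operatorname{diag}\bigl((\gamma*\gamma)(0),(\gamma*\gamma)''(0)\bigr)+o(1)$, so they have bounded inverses. The rest of the matrix has operator norm
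$$O\Bigl(\sum_{j\ge1}e^{js-(js)^2/8}\Bigr)=o(1).$$
The Neumann series gives a solution with $\alpha_{a,i}=O(e^{-y(a)}/N)$. This proves the bounds on $u$. Summing over $a$ also gives
$$K^{(j)}(\theta)=O\bigl(\min\{1,e^{-y(\theta)}\}/N\bigr)\qquad(j\le2).\tag{3}$$

By construction $g-G$ has a double zero at every anchor. By (2) and (3), $|g-G|\le e^{-N}$ for $|\theta|\le R/2$. Since $G$ vanishes on $A\cup Z$, the first assertion follows.

*The range $y(\theta)\ge s/4$.* Let $a$ be the anchor nearest to $\theta$. From $|\sin x|\ge2|x|/\pi$ on $[-\pi/2,\pi/2]$ we get
$$G(\theta)\ge\frac{(\theta-a)^2}{2s^2}\prod_{z\in Z}\Bigl(\frac{\theta-z}R\Bigr)^2.\tag{4}$$
Of the $M+1$ distances in (4), the smallest is at least $\kappa(\theta)$. The others are at least half the least spacing of $A\cup Z$, hence at least $\delta^3/(2\,m!)$. So $G\ge2\delta^{8M}\kappa^2$, which settles $|\theta|\le R/2$.

For $|\theta|\ge R/2$, the product in (4) is at least $(1-(y+1)/R)^{2M}\ge e^{-y}$. Taylor's formula at $a$, with (2) and (3), gives
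$$|g-G|(\theta)=O(e^{s/2}/N)\,e^{-y}(\theta-a)^2 .$$
Since $s^2e^{s/2}=o(N)$, we obtain $g\ge G/2$.

*The range $y(\theta)<s/4$.* If $y\ge0$, the squared cosine and the product in $G$ are both at least $1/2$, so $G\ge1/32$. If $y<0$, then $E\ge3/8$. In both cases (3) gives $g\ge1/64$. □

### 4.2 The likelihood gap

Let $A'=A$ for plain samples, and $A'=\{-s/2,s/2\}$ for frequency tables. Put
$$k=|A'|+m,\qquad\beta=\delta^{8M+4},\qquad T=\beta\Delta^m,\qquad\varepsilon=T^2\delta^3 .$$
Since $\log(1/\varepsilon)=O(\ell^4\log\ell)$, we have $e^{-N/2}=o(\varepsilon)$. Write $\rho^\Delta$ for the image of $\rho$ under $t\mapsto\Delta t$, and let
$$\sigma=(1-m\beta)\cdot(\text{uniform probability on }A')+\beta\rho^\Delta .$$

**Lemma 5** *For a yes-instance, some $\mu$ with $k$ atoms, all in $I$, has $\Lambda(\mu)\le\varepsilon/8$.*

**Proof:** Replace $\rho$ in $\sigma$ by the measure $\omega$ of Lemma 3(a). Expanding $\int\gamma(x-a)\gamma(x-b)/\gamma(x)\,dx=e^{ab}$ gives the standard moment identity (see [20])
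$$\int\frac{(f_\mu-f_\sigma)^2}\gamma\,dx=\beta^2\sum_{j\ge0}\frac{\Delta^{2j}}{j!}\Bigl(\int t^j\,d(\omega-\rho)\Bigr)^2=O^*(T^2\delta^4).$$
For $j>m$ we used $|\int t^j\,d(\omega-\rho)|\le2m(m+1)^j$. The components at $\pm s/2$ give $f_\mu\ge e^{-s^2/8}\gamma/(2N)=N^{-O(1)}\gamma$. By Lemmas 2 and 4,
$$\Lambda(\mu)\le\frac32\int\frac{(f_\mu-f_\sigma)^2}{f_\mu}\,dx+2e^{-N}=O^*(\delta\varepsilon).\qquad□$$

**Lemma 6** *For a no-instance, every mixture $f_\mu$ of at most $k$ normal distributions with variances at least $1$ has $\Lambda(\mu)>\varepsilon$.*

**Proof:** Suppose $\Lambda(\mu)\le\varepsilon$. Lemmas 2 and 4 give
$$\frac12\int_I(\sqrt{f_\mu}-\sqrt{f_\sigma})^2\,dx+\delta^{8M}\int\kappa^2\,d\mu\le2\varepsilon .$$
With the Cauchy–Schwarz inequality, this implies
$$\int_I|f_\mu-f_\sigma|\,dx=O^*(T\delta^{3/2}),\qquad\int\kappa^2\,d\mu=O^*(\delta^{-8M}T^2).\tag{5}$$
The choice of $\beta$ ensures that
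$$\delta^{-8M}T^2\le\delta^4T,\qquad\beta\,\delta^{-8M}T^2=\delta^4T^2 .\tag{6}$$

*Step 1: the variances may be taken to be 1.* Let $Y$ be normal with mean $\theta$ and variance $\tau^2>0$. The set $A\cup Z$ has at most $3N$ points, so $\kappa(Y)\ge\min\{1,\tau\}/(6N)$ with probability at least $1/2$. Hence
$$\min\{1,\tau^2\}=O^*(\mathbf E\,\kappa(Y)^2).$$
Since $\kappa$ is 1-Lipschitz and at most 1, also $\kappa(\theta)^2=O^*(\mathbf E\,\kappa(Y)^2)$. Changing a variance from $1+\tau^2$ to $1$ changes a normal density by $O(\min\{1,\tau^2\})$ in $L^1$. So (5) remains true, by (6), after all variances are reset to 1. From now on $\mu$ has at most $k$ atoms, and we use only (5).

*Step 2: at most $m$ atoms lie in $U=(-1,1)$.* Suppose that no atom lies within $s/4$ of some $a\in A'$. On $[a-1,a+1]$ we would have $f_\mu\le\gamma(s/4-1)\le N^{-2}$ and $f_\sigma\ge\gamma(1)/(4N)$, contrary to (5). Thus at least $|A'|$ atoms lie outside $U$.

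*Step 3: moments near the origin.* For $0\le j\le m$ let
$$H_j(\theta)=\theta^jV(\theta),\qquad V(\theta)=e^{-\theta^2/4}\cos^2(\pi\theta/s).$$
For every complex $\xi$,
$$e^{\xi\theta-\theta^2/4}=\int\sqrt2\,e^{-x^2/2+2\xi x-\xi^2}\,\gamma(x-\theta)\,dx .$$
Differentiate $j$ times at $\xi=0,\pm2\pi i/s$, and use Cauchy's estimate on unit circles. This shows that $H_j=h_j*\gamma$ with $h_j(x)=O^*(e^{-x^2/4})$. Consequently
$$\int H_j\,d(\mu-\sigma)=\int h_j\,(f_\mu-f_\sigma)\,dx=O^*(T\delta^{3/2}+e^{-R^2/4}).$$
The function $H_j$ vanishes on $A$ and is $O^*(\kappa^2)$ outside $U$. By (5) and (6),
$$\int_UH_j\,d\mu=\beta\int H_j\,d\rho^\Delta+O^*(T\delta^{3/2}).\tag{7}$$
Since $V\ge1/2$ on $U$, the case $j=0$ gives $\mu(U)=O^*(\beta)$.

*Step 4: moving the atoms to sites.* On $U$ we have $\operatorname{dist}(\theta,Z)\le2\kappa(\theta)$. By Cauchy–Schwarz, (5) and (6),
$$\int_U\operatorname{dist}(\theta,Z)\,d\mu=O^*\Bigl(\sqrt{\beta\,\delta^{-8M}T^2}\Bigr)=O^*(T\delta^2).$$
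Each $H_j$ is $O(m)$-Lipschitz on $U$. So (7) also holds for the measure $\hat\mu$ obtained by moving every atom in $U$ to its nearest point of $Z$.

Give the site $t$ the mass $\omega(t)=V(\Delta t)\,\hat\mu(\{\Delta t\})/\beta$. Divide (7) by $\beta\Delta^j$, and use $V(\Delta t)=1+O^*(\Delta^2)$ on the sites. We obtain
$$\int t^j\,d(\omega-\rho)=O^*(\delta^{3/2})\qquad(0\le j\le m).$$
Since $\omega$ has at most $m$ atoms, this contradicts Lemma 3(b). □

### 4.3 From the density to a finite sample

Let $\mathcal F$ be the class of finite normal mixtures with means in $I$ and variances in $[1,4R^2]$. Moving a mean into $I$, and then lowering a larger variance to $4R^2$, can only increase a density on $I$. So it suffices to consider $\mathcal F$.

A random sample would have to be exponentially large to preserve the gap $\varepsilon$. We use an equal-weight quadrature rule instead, in the spirit of [12].

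**Lemma 7** *In time $\ell^{O(1)}$ one can compute $n\ge N$ points $x_l\in I\cap4^{-N}\mathbf Z$, integers $n_l\ge0$ and a number $W$ such that*
$$\Bigl|\frac1WL(f)-\int_Iuf_\sigma\log f\,dx\Bigr|\le e^{-N/2}\qquad\text{for all }f\in\mathcal F .$$
*If $A'=A$, then all $n_l=1$ and $W=n$. Otherwise $W=4^N$ and $\sum n_l=O(W)$.*

**Proof:** Let $|\operatorname{Re}x|\le R+1$ and $|\operatorname{Im}x|\le1/(3R)$. Every component density of $f$ then has argument in $[-1,1]$ and modulus between $e^{-O(R^2)}$ and $O(1)$. So $\log f$ is analytic and $O(R^2)$ there. Put
$$h(t)=\log f(R\cos t),\qquad q(t)=\tfrac R2\,(uf_\sigma)(R\cos t).$$
Both functions are periodic, analytic and bounded by $N^{O(1)}$ for $|\operatorname{Im}t|\le1/(4R^2)$. The required integral is $\int_0^{2\pi}hq\,|\sin t|\,dt$.

Replace $|\sin t|$ by its partial Fourier sum with $J=4R^2N$ terms,
$$S_J(t)=\frac2\pi-\frac4\pi\sum_{j=1}^J\frac{\cos2jt}{4j^2-1}\ \ge\ \frac2{\pi(2J+1)} .$$
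The $j$th Fourier coefficient of $hq$ is at most $N^{O(1)}e^{-|j|/(4R^2)}$, so the integral changes by at most $e^{-N}$. Let $p=qS_J$ and $P=\int_0^{2\pi}p$. The same estimate with $h=1$ gives $P=1+O(e^{-N})$, because $\int_Iuf_\sigma=1-\int g\,d\sigma$. Moreover $|p|\le N^{O(1)}$ for $|\operatorname{Im}t|\le1/J$.

Suppose $A'=A$. Then $f_\sigma\ge\gamma(s/2)/(4N)\ge N^{-O(1)}$ on $I$, so $p\ge N^{-O(1)}$ on the real axis. By Cauchy's estimate there is $b\ge N^{-O(1)}$, with $b\le1/J$, such that $\operatorname{Re}p/P\ge b$ for $|\operatorname{Im}t|\le b$. Define
$$\Phi(t)=\frac1P\int_0^tp,\qquad t_l=\Phi^{-1}(l/n).$$
The smooth 1-periodic function $h\circ\Phi^{-1}$ has Fourier coefficients
$$\hat h_j=\frac1P\int_0^{2\pi}hp\,e^{-2\pi ij\Phi}\,dt,\qquad\text{and}\qquad\frac1n\sum_{l=1}^nh(t_l)=\sum_{j\in\mathbf Z}\hat h_{jn}.$$
We have $\pm\operatorname{Im}\Phi(t\pm ib)\ge b^2$. Shifting the contour therefore gives $|\hat h_j|\le N^{O(1)}e^{-2\pi|j|b^2}$. For $n=\lceil N/b^2\rceil$, the average of the $h(t_l)$ is within $e^{-N}$ of $\hat h_0$, as required.

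For a frequency table, take $n=JN$, $t_l=2\pi l/n$, and an integer $n_l\ge0$ within 1 of $4^N\cdot2\pi p(t_l)/n$. The same argument, applied to the ordinary Fourier coefficients of $hp$, bounds the error by $N^{O(1)}e^{-N}$.

In both cases let $x_l\in I\cap4^{-N}\mathbf Z$ be within $4^{-N}$ of $R\cos t_l$. Since $\log f$ is $O(R)$-Lipschitz on $I$, the total error is $N^{O(1)}e^{-N}\le e^{-N/2}$.

It remains to compute these numbers to $N^{O(1)}$ bits. The function $v$ is an explicit trigonometric polynomial with $O(N)$ terms. The linear system for $\alpha$ has size $4N$ and a bounded inverse, also in the unweighted maximum norm. All integrands are explicit entire functions, which are integrated by Taylor expansion on polynomially many short intervals. Finally, $\Phi'\ge b$, so $\Phi$ is inverted by bisection. □

## 5 Hardness of mixture clustering

By Lemmas 5–7, the best likelihood with $k$ components is at least $L(f_\sigma)-W\varepsilon/4$ for a yes-instance. For a no-instance it is at most $L(f_\sigma)-3W\varepsilon/4$. We can compute a rational threshold within $W\varepsilon/8$ of $L(f_\sigma)-W\varepsilon/2$. It separates the two cases with a margin of $W\varepsilon/8$ on each side.

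**Theorem 1** *Given rational numbers $x_1,\dots,x_n$, an integer $k$ and a rational threshold, it is NP-hard to decide whether*
$$\max_{\lambda,\theta}\ \sum_{l=1}^n\log\sum_{j=1}^k\lambda_j\,\gamma(x_l-\theta_j)$$
*exceeds the threshold, even if the two are promised to differ by at least $2^{-n}$. The same holds if each component may choose its variance in $[1,\infty)$.*

**Proof:** Apply the construction with $A'=A$ to Partition. The margin is at least $e^{-N/2}\ge2^{-n}$. Lemma 5 uses unit variances, while Lemma 6 allows all variances in $[1,\infty)$. □

Thus, unless P = NP, no algorithm finds a mixture within $\epsilon$ of the maximum log likelihood in time polynomial in the input length and $\log(1/\epsilon)$.

**Theorem 2** *For frequency tables, maximizing the same log likelihood within additive error $1$ is NP-hard. Under the Exponential Time Hypothesis there is $c>0$ such that, for every fixed $k\ge4$, it cannot be done in time $O(S^{ck})$ on inputs of length $S$.*

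**Proof:** Take $A'=\{\pm s/2\}$, so that $k=m+2$. The margin $4^N\varepsilon/8$ exceeds 2, which proves the first assertion.

By the sparsification lemma [9] and the textbook reduction from 3-SAT, the hypothesis gives $c_0>0$ such that Subset Sum with $t$ numbers of $O(t)$ bits has no $O(2^{c_0t})$ algorithm. As in [17], split the numbers into $m=k-2$ nearly equal groups. Let $B_i$ consist of the subset sums of the $i$th group, and subtract the target from $B_1$. We may take $\ell=2^{t/m}t^{O(1)}$. The resulting table has length $S\le\ell^C$ for an absolute constant $C$. Since $k\le2m$, time $O(S^{ck})$ is at most $2^{2Cct}t^{O(k)}$. This is impossible when $c<c_0/(2C)$. □

Every feature manifold looks Euclidean at a small scale, and $Q$ sets the scale.

**Theorem 3** *Fix a feature manifold. Suppose that $c=\partial^2\varphi/\partial\eta_1^2$ can be computed, at some rational interior point $\eta^0$, in time polynomial in the number of digits. Then solving Problem 1 for plain samples within additive error $2^{-n-1}$ is NP-hard, even for points on one line in the $\eta$-coordinate. For frequency tables the conclusions of Theorem 2 hold.*

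*In particular, these conclusions hold for Poisson mixtures and for binomial mixtures, with integer counts written in binary.*

**Proof:** Let $Q=4\cdot16^N$. Place $p^{(l)}$ at $\eta^0+x_le_1/\sqrt{cQ}$, rounding the first coordinate to within $1/Q$. By Lemma 1, we need only consider representatives $r$ at $\eta^0+\theta e_1/\sqrt{cQ}$ with $|\theta|\le2R$. Taylor's formula gives
$$QD(r\|p^{(l)})=\tfrac12(x_l-\theta)^2+O(R^34^{-N}).$$
Up to a known constant, the objective therefore differs from the normal one by $O(WR^34^{-N})=o(W\varepsilon)$, uniformly. So the gap is preserved.

For the Poisson family take $\eta^0=1$, $c=1$. For the Bernoulli family take $\eta^0=1/2$, $c=4$. No rounding is needed, and $y_l=Q\eta(p^{(l)})$ is an integer. Up to a factor independent of $r$, the quantity $\exp(-QD(r\|p^{(l)}))$ is the probability of $y_l$ under the Poisson law of mean $Q\eta(r)$, or under the binomial law with parameters $Q$ and $\eta(r)$, respectively. □

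## 6 Voronoi partitions with a margin

The enumeration of [10] labels each point by its nearest generator. For mixtures we also record which generators are nearest up to a margin. The number of labelings stays polynomial, and on each of them the likelihood is almost a polynomial. Piecewise polynomial approximation and real algebraic geometry were combined in a similar way by Li and Schmidt [13], for fitting a univariate density in $L^1$.

We use the following result [5, Chapter 13].

**Lemma 8** *The realizable sign vectors of $a$ integer polynomials in $v$ variables, of degree at most $b\ge2$ and with $\tau$-bit coefficients, can be listed in time $(ab)^{O(v)}\tau^{O(1)}$.*

**Theorem 4** *Let $q_1,\dots,q_n$ be rational polynomials on a bounded rational box $\Theta\subset\mathbf R^d$. Let $S$ bound the input length, the degrees, $k$ and $\log(1/\epsilon)$. In time $S^{O(dk)}$ one can find $\theta_1,\dots,\theta_k\in\Theta$ and $\lambda$ maximizing*
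$$\sum_ln_l\log\sum_j\lambda_je^{q_l(\theta_j)}$$
*within additive error $\epsilon$.*

**Proof:** Let $W=\sum n_l$. Choose an integer $B=O(S)$ such that $kWe^{-B}$ is a sufficiently small fraction of $\epsilon$. Replacing each $\lambda_j$ by $(1-ke^{-B})\lambda_j+e^{-B}$ loses at most $2kWe^{-B}$. So we may take $\lambda_j$ proportional to $e^{\xi_j}$ with $\xi_j\in[-B,0]$. With $q_0=0$ and $n_0=-W$, the objective becomes
$$\sum_{l=0}^nn_l\log\sum_je^{a_{lj}},\qquad a_{lj}=\xi_j+q_l(\theta_j).$$

List the sign vectors of the $O(nk^2)$ polynomials $a_{lj}-a_{lj'}$ and $a_{lj}-a_{lj'}-B$, in $(d+1)k$ variables. For each $l$, a sign vector determines an index $j^*$ maximizing $a_{lj}$ and the set $J_l=\{j:a_{lj^*}-a_{lj}\le B\}$. Within error $ke^{-B}$, the $l$th logarithm equals
$$a_{lj^*}+\log\sum_{j\in J_l}e^{a_{lj}-a_{lj^*}} .$$
Taylor polynomials of degree $S^{O(1)}$ approximate $\exp$ on $[-B,0]$ and $\log$ on $[1/2,2k]$ within $e^{-B}$. On the set realizing a sign vector, the objective is therefore within $O(kWe^{-B})$ of a rational polynomial whose degree and coefficient length are $S^{O(1)}$.

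Approximate the supremum of each such polynomial on its set by bisection, using Lemma 8 as a feasibility test. For the best sign vector, bisection on the coordinates gives a rational point within $2^{-S^{C}}$ of a near-maximizer, for any chosen constant $C$. The true objective is $2^{S^{O(1)}}$-Lipschitz on the box, so this point suffices. □

For unit-covariance normals in $\mathbf R^d$, take $q_l(\theta)=-\|x_l-\theta\|^2/2$ on the bounding box of the data. For Poisson counts, take $q_l(\theta)=x_l\theta-e^\theta$ on $[-B,\lceil\log(1+\max x_l)\rceil]$, with $e^\theta$ replaced by a Taylor polynomial. Raising a smaller mean to $e^{-B}$ costs at most $e^{-B}$ per observation. Hence, for univariate normal and Poisson frequency tables, the optimal exponent is $\Theta(k)$ under the Exponential Time Hypothesis.

## 7 Concluding Remarks

With a constant number of clusters and constant dimension, partitions and mixtures are both tractable. With many clusters, they differ already on the line.

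The hardness proved here is of the same numerical kind as that of Partition. The gap per observation is exponentially small, and so are $m$ of the mixing proportions. Our results therefore do not exclude an algorithm for plain samples that is polynomial in the input length and $1/\epsilon$. They also leave open the following case, in which no component can be light.

**Problem 3 (Equal proportions)** *Is maximizing the univariate normal mixture likelihood NP-hard when every $\lambda_j$ is fixed at $1/k$?*
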